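# EFFICIENT POPULATION-PRESERVING LOSSES: EXACT EXPONENTS FOR A GIVEN TASK AND A LOGARITHMIC PRICE UNDER SHARED SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adding centered controls to a loss leaves its population values unchanged and alters which candidate empirical minimization selects. We compare what such corrections achieve with what any consistent selection procedure can achieve. Losses and controls are bounded, each candidate has its own control coefficients, and the laws used for design are known. For a given task, or in the worst case over the convex hull of finitely many tasks, one corrected loss attains the optimal selection exponent of every candidate that can be made uniquely optimal at finite entropy cost. This loss does not depend on the sample size. It is obtained from one convex program per candidate and a discrete Dirichlet problem. For smooth, strongly convex problems whose scores and controls give no mass to hyperplanes, a transport equation yields a loss whose empirical stationary points attain Bahadur's bound at the given task, up to any prescribed finite level. We then let tasks have arbitrary unknown means and share a convex, sign-symmetric noise family. At each target exponent, one loss identifies the best of $M$ candidates from gaps $O(\log M)$ times those that every consistent procedure needs. An expander construction shows that this factor is necessary and can cost a factor of order $\log^2M$ in the error exponent.

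## 1 INTRODUCTION

In decision-focused learning, a training loss is judged by the decisions that its minimizer produces (Wilder et al., 2019; Elmachtoub & Grigas, 2022). Anonymous (2026) isolates a part of this design problem that population analysis cannot see. Mean-zero controls with candidate-dependent coefficients leave every expected loss unchanged, yet they can change the outcome of empirical risk minimization (ERM). That paper asks which of these equivalent losses selects best. One of its constructions assigns each harmful candidate a multivariate Chernoff exponent and fits corrections to a weighted sum of the resulting bounds.

Three matters remain unsettled there. Corrected losses are compared with specified baselines, so it is unknown how much ERM gives up against a general algorithm. The exponents appear to compete, because the coefficient of one candidate enters the comparisons of all the others, and the joint fit of coefficients and Chernoff multipliers is nonconvex. The construction also needs a fixed finite bank, and adaptive candidate generation is left open.

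We show that, with bounded observations and free coefficients for each candidate, the exponents of a given task do not compete. Each candidate has an information limit, obeyed by every procedure that is consistent whenever the controls are centered. One loss reaches all these limits together, for the candidates that a finite-entropy change of law can make uniquely optimal (Theorem 1). The proof solves a separate convex problem for each candidate and joins the solutions through a linear system that is always invertible. The same idea extends to smooth, strongly convex, nondegenerate problems, where it controls every empirical stationary point up to a prescribed exponent (Theorem 2).

These losses depend on the design task, and no procedure can avoid such dependence. We therefore also study tasks with a common convex, sign-symmetric noise family and unknown means. We identify the gaps that a general consistent procedure needs for a prescribed error exponent. A single loss needs gaps only $O(\log M)$ times larger (Theorem 3), and this order cannot be improved (Theorem 4).

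**Relation to prior theory.** The converses use the change of measure of Bahadur (1971). Glynn & Juneja (2004) introduced large-deviation rates as a criterion for ordinal optimization. For one scalar mean, Kontoyiannis & Meyn (2008) obtained the entropy exponent under a known-mean constraint and connected it to control variates. The two-candidate case of Theorem 1 is essentially that duality. Goldenshluger et al. (2015) build pairwise tests by convex optimization and combine them, without requiring them to be differences of one loss. The new step here is the exact realization of all certificates by one loss.

Kester & Kallenberg (1986) show that Bahadur's bound is generally not attainable at all parameters, and construct optimal equivariant location M-estimators for a fixed deviation. Theorem 2 fixes the task and treats all deviations up to a given level. Lam & Wang (2026) use side information to improve the leading constant of expected excess risk, whereas our criterion is its tail exponent. Dimitriadis et al. (2020) show that efficient estimating equations need not be gradients of a loss. Our construction avoids this integrability problem by prescribing only one directional derivative at each decision.

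The metric tools in Section 5 are known. They are random tree embeddings (Calinescu et al., 2005; Fakcharoenphol et al., 2004), their prioritized form (Elkin et al., 2015), averaging over random partitions (Lee & Naor, 2005), and the expander obstruction to $\ell_1$ embedding (Linial et al., 1995). Dilworth et al. (2018) study related projections onto cycle spaces. Our contribution there is to reduce shared loss design to this geometry, with statistical bounds in both directions.

## 2 TASK MODEL AND INFORMATION LIMITS

An observation $O$ determines direct losses $Z(O)\in\mathbb R^M$, the negative welfares of $M\ge2$ candidates, and controls $\zeta(O)\in\mathbb R^q$. The model $\mathcal P$ consists of the laws under which $Z$ and $\zeta$ are bounded and $\mathbb E\zeta=0$. A task is a law $P\in\mathcal P$. Candidate $r$ has regret $B_r=\mathbb E_PZ_r-\min_i\mathbb E_PZ_i$. It is optimal if $B_r=0$ and harmful otherwise. Observations are i.i.d., and a bar denotes an average over the first $m$ of them.

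A correction $\theta=(\theta_1,\dots,\theta_M)$, with $\theta_i\in\mathbb R^q$, defines the loss

$$S_i=Z_i+\theta_i^\top\zeta.\tag{1}$$

This is a loss on reports, as in Anonymous (2026), whenever distinct candidates issue distinct reports. Constant actions are an example. If zero is interior to the convex hull of the range of $\zeta$, every loss that preserves population comparisons on $\mathcal P$ has the form (1), up to a term common to all candidates (Appendix A.1).

A *selector* is a sequence of possibly randomized maps $\widehat i_m$ from samples to candidates. It is *consistent* if, under every $Q\in\mathcal P$, it returns an optimal candidate with probability tending to one. ERM with any correction is consistent. Competing selectors may use all the design information and unlimited computation. Consistency is their counterpart of population preservation: it prevents them from simply returning the optimum of a design task.

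Let $\mathcal Q=\operatorname{conv}\{P_1,\dots,P_N\}\subseteq\mathcal P$ be the design family, with $N=1$ for a single task. With $\inf\varnothing=\infty$, define

$$I_r=\inf\{D_{\rm KL}(Q\|P):P\in\mathcal Q,\ Q\in\mathcal P,\ r\text{ is optimal under }Q\}.\tag{2}$$

Call $r$ *attainable* if it is uniquely optimal under some $Q\in\mathcal P$ with $D_{\rm KL}(Q\|P)<\infty$ for some $P\in\mathcal Q$. Put $X_r=((Z_r-Z_i)_{i\ne r},\zeta)$ and $U=\mathbb R_+^{M-1}\times\mathbb R^q$. Entropy duality (Lemma 3) gives

$$e^{-I_r}=\inf_{u\in U}\Psi_r(u),\qquad \Psi_r(u)=\max_{b\le N}\mathbb E_{P_b}e^{-u^\top X_r}.\tag{3}$$

This convex program does not involve $\theta$. We call its variable $u=(\lambda,\beta)$ a *certificate* against $r$.

## 3 EFFICIENT CORRECTIONS FOR FINITE BANKS

**Theorem 1 (Simultaneous efficiency).** *Let $\mathcal Q$ be the convex hull of finitely many tasks, and let $T=\{r:I_r=0\}$. For $r\notin T$, put $\alpha_r=I_r$ if $r$ is attainable, and otherwise choose any finite $\alpha_r\in(0,I_r)$.*

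*(i) Any coefficients $(\theta_i)_{i\in T}$ extend to a correction such that, for all $P\in\mathcal Q$, $r\notin T$, and $m\ge1$,*

$$P\{r\text{ is an empirical minimizer of }S\text{ at some sample size }k\ge m\}\le e^{-m\alpha_r}.\tag{4}$$

*(ii) For every consistent selector and every attainable $r$,*

$$\liminf_{m\to\infty}\frac1m\log\sup_{P\in\mathcal Q}P\{\widehat i_m=r\}\ge-I_r.\tag{5}$$

The correction is computed by solving (3) separately for each $r$ and then solving the linear system in the next lemma. Set $\lambda_{rr}=0$.

**Lemma 1 (Joint realization).** *Let $T$ be any set of candidates and let $P\in\mathcal P$. For each $r\notin T$, let $u_r=(\lambda_r,\beta_r)\in U$ satisfy $\mathbb E_P[u_r^\top X_r]>0$. For any prescribed $(\theta_i)_{i\in T}$, the system*

$$\sum_i\lambda_{ri}(\theta_r-\theta_i)=\beta_r,\qquad r\notin T,\tag{6}$$

*has a unique solution. The resulting loss satisfies, on every observation,*

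$$\sum_i\lambda_{ri}(S_r-S_i)=u_r^\top X_r,\qquad r\notin T.\tag{7}$$

*Proof sketch and interpretation.* Regard $\lambda_{ri}$ as the jump rate of a Markov chain on candidates. A certificate with a positive exponent has positive mean, so the chain has a strictly downward drift in population loss. It must therefore reach $T$. System (6) is the Dirichlet problem of this chain: $\theta_r$ is the expected integral of $\beta$ along a trajectory plus the expected boundary value. By (7), selection of $r$ forces the sample mean of $u_r^\top X_r$ to be nonpositive, which gives (4). Appendix A contains the proofs.

**Consequences for one task.** Suppose $N=1$ and all harmful candidates are attainable. For every $0\le t<\max_rB_r$, ERM with the loss of Theorem 1 satisfies

$$\lim_{m\to\infty}-\frac1m\log P\{B_{\widehat i_m}>t\}=\min_{r:B_r>t}I_r,$$

and no consistent selector has a larger exponent. Thus one loss optimizes the whole regret tail on the exponential scale. The case $t=0$ also gives the exponent of expected regret.

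The exponent used by Anonymous (2026) is

$$J_r(S)=\sup_{\lambda\ge0}\Big\{-\log\mathbb E_P\exp\Big[-\sum_i\lambda_i(S_r-S_i)\Big]\Big\}.$$

By (3), every correction has $J_r(S)\le I_r$. By (7), ours has equality for all harmful $r$. It is therefore a global minimizer of $\sum_rB_re^{-mJ_r(S)}$ at every horizon, found without a joint search over coefficients and multipliers.

For a larger design family, $T$ consists of the candidates that are optimal for some member of $\mathcal Q$. Theorem 1 leaves their coefficients free and does not control the choice among them. Section 5 studies that choice.

## 4 CONTINUOUS DECISIONS AND ADAPTIVE CANDIDATES

Let decisions be $h\in\mathbb R^n$, with direct loss $Z(h,o)$ measurable in $o$ and twice continuously differentiable in $h$. We assume that:

- $\nabla^2Z(h,o)\succeq\kappa\,\mathrm{Id}$ for some $\kappa>0$ and all $h,o$;
- $Z$, $\nabla Z$, and $\nabla^2Z$ are bounded uniformly in $o$ on compact sets of decisions;
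- $\zeta$ is bounded.

The model $\mathcal P$ again consists of the laws with $\mathbb E\zeta=0$. Write $h(Q)$ for the minimizer of $\mathbb E_QZ(h,O)$. For a task $P\in\mathcal P$, put

$$X_h=(\nabla Z(h,O),\zeta(O)),\qquad I(h)=\inf\{D_{\rm KL}(Q\|P):Q\in\mathcal P,\ h(Q)=h\}.$$

An estimator is consistent if it converges in probability to $h(Q)$ under every $Q\in\mathcal P$. We use outer probability where needed.

**Theorem 2 (An efficient loss on a continuum).** *Under these assumptions, fix $0<a<\infty$ such that $P\{u^\top X_h=0\}<e^{-a}$ for all $h$ and all $u\ne0$. There are a bounded $C^1$ map $\theta:\mathbb R^n\to\mathbb R^q$ and a constant $C$ such that $S(h,o)=Z(h,o)+\theta(h)^\top\zeta(o)$ has the following properties.*

*(i) Empirical minimizers exist, and every choice of empirical stationary points is consistent.*

*(ii) For every $m\ge1$ and $A\subseteq\mathbb R^n$,*

$$P\{\overline S\text{ has a stationary point in }A\}\le Cm^n\exp\big[-m\min\{a,\inf_AI\}\big].\tag{8}$$

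*Conversely, every consistent estimator satisfies $\liminf_m m^{-1}\log P\{\widehat h_m\in A\}\ge-\inf_AI$ for every open $A$.*

The two bounds match on every open set with $\inf_AI\le a$. Every finite $a$ is allowed when each $X_h$ gives zero mass to hyperplanes. An example is ridge regression with a joint density on a bounded domain and known covariate means as controls. The map $\theta$ and the constant $C$ depend on the task and on $a$, but not on $m$ or $A$.

*Proof sketch and interpretation.* A certificate is now a vector field $(\lambda(h),\beta(h))$. The Markov chain becomes the flow $\Phi_t$ of $\dot h=-\lambda(h)$, and (6) becomes

$$D\theta(h)\lambda(h)=\beta(h),\qquad\text{solved by}\qquad\theta(h)=\int_0^\infty\beta(\Phi_t(h))\,dt.\tag{9}$$

Population loss decreases along the flow, and the flow contracts exponentially near $h(P)$. Hence the integral converges and is differentiable. Appendix B gives the details.

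The corrected loss need not be convex. Since (8) covers all stationary points together, it applies to any optimizer that reaches one, however the optimizer generates its intermediate candidates.

## 5 SHARING ONE LOSS ACROSS TASKS

Return to $M$ candidates and let $O=(Z,\zeta)\in\mathbb R^{M+q}$. A *noise family* $\mathcal N$ is a nonempty convex set of mean-zero laws of $(\xi,\zeta)$. We require a common bounded support and closure under $(\xi,\zeta)\mapsto-(\xi,\zeta)$. For $\mu\in\mathbb R^M$ and $P\in\mathcal N$, the task $P_\mu$ is the law of $(\mu+\xi,\zeta)$. The designer knows $\mathcal N$ but knows neither $\mu$ nor $P$.

For a target exponent $\alpha>0$, define

$$K_\alpha=\{\mathbb E_Q(\xi,\zeta):D_{\rm KL}(Q\|P)\le\alpha\text{ for some }P\in\mathcal N\},$$

$$d_\alpha(i,j)=\sup\{x_i-x_j:(x,0)\in K_\alpha\}.\tag{10}$$

The pseudometric $d_\alpha$ gives the gap threshold for general consistent procedures.

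**Proposition 1 (Gap threshold).** *Let $\mu$ have a unique minimizer $i$, and write $B_j=\mu_j-\mu_i$.*

*(i) If $B_j<d_\alpha(i,j)$ for some $j$, every consistent selector satisfies, for some $P\in\mathcal N$,*

$$\limsup_{m\to\infty}-\frac1m\log P_\mu\{\widehat i_m\ne i\}<\alpha.$$

*(ii) There is a consistent selector, depending only on $\mathcal N$ and $\alpha$, whose error probability is at most $(M-1)e^{-m\alpha}$ for all $P\in\mathcal N$ and all $m$, whenever $B_j>d_\alpha(i,j)$ for all $j\ne i$.*

The selector in (ii) uses a separate control coefficient for each pair. A loss must instead use differences $\theta_i-\theta_j$, which sum to zero around every cycle.

### 5.1 A logarithmic upper bound

**Theorem 3 (A shared loss).** *Fix a noise family, an exponent $\alpha>0$, and a strictly positive probability vector $\pi$ on candidates. Put $\Lambda_i=12+24\log(1/\pi_i)$. There is a correction, depending only on $(\mathcal N,\alpha,\pi)$, with the following property. For all $\mu$, $P\in\mathcal N$, $i$, and $m$, with $P_\mu$-probability at least $1-(M-1)e^{-m\alpha}$,*

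$$\overline S_j\le\overline S_i\quad\Longrightarrow\quad\mu_j-\mu_i\le\Lambda_i\,d_\alpha(i,j)\qquad\text{for every }j.\tag{11}$$

*In particular, ERM has the error bound of Proposition 1(ii) whenever $\mu_j-\mu_i>\Lambda_id_\alpha(i,j)$ for all $j\ne i$.*

Uniform weights give the factor $12+24\log M$. If $\pi$ is the distribution of the optimal index across tasks, the average factor is $12+24H(\pi)$, where $H$ is Shannon entropy. Statement (11) also covers every sub-bank containing $i$, including one chosen after seeing the sample. The proof rests on the following lemma.

**Lemma 2 (Lifting).** *Let $\|\cdot\|$ be a seminorm on a finite-dimensional space with subspace $V$. For points $\xi_1,\dots,\xi_M$, put $d(i,j)=\min_{v\in V}\|\xi_i-\xi_j+v\|$. With $\Lambda_i$ as above, there are $f_i\in\xi_i+V$ such that $\|f_i-f_j\|\le\Lambda_id(i,j)$ for all $i,j$.*

*Proof sketch and interpretation.* On a tree, the best pairwise corrections can be added along paths without conflict. Averaging over random trees gives one deterministic correction, whose cost is at most the expected stretch. The required inequalities are convex in the coefficients, so a correction can also be found by convex feasibility. Appendix C gives the proofs.

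**Contextual policies.** The lemma also applies with finitely many contexts, $M_0$ actions, bounded noise, and conditionally centered controls. In each context, take the seminorm to be the worst-case conditional standard deviation. The resulting correction depends on a policy only through its reported action. For any two policies, the worst-case conditional standard deviation of their comparison is at most $12+24\log M_0$ times that of the best correction tailored to the pair. This factor does not depend on the policy class.

### 5.2 A matching lower bound

**Theorem 4 (The logarithm is necessary).** *There is $c>0$ such that, for infinitely many $M$, there are a noise family and a metric $d_G$ on candidates with the following properties.*

*(i) For every $\alpha>0$, $d_\alpha\le\sqrt{2\alpha}\,d_G$.*

*(ii) For every correction, there are a candidate $i$ and a law $P\in\mathcal N$ such that, for all $0<\Delta<c\log M$, ERM on the task with $\mu_j=\Delta\,d_G(i,j)$ satisfies*

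$$\limsup_{m\to\infty}-\frac1m\log P_\mu\{\widehat i_m\ne i\}\le\Big(\frac{\Delta}{c\log M}\Big)^2.$$

For $\alpha\le1$, take $\Delta=\tfrac12c\sqrt\alpha\log M$. Every gap is then at least $(c/\sqrt8)\log M$ times its threshold, yet the exponent is at most $\alpha/4$. The order $\log M$ in Theorem 3 is therefore sharp. On all the tasks in (ii), Proposition 1 supplies a selector with any prescribed exponent below $\Delta^2/2$. As the error probability tends to zero, every corrected loss thus needs $\Omega(\log^2M)$ times as many observations in the worst case.

The construction observes noisy differences $\mu_j-\mu_i$ along the edges of an expander. The edge errors have unknown dependence, and the controls are sums around cycles.

## 6 AN EXACT EXAMPLE

One three-point law explains three features of the results. For $0<\varepsilon<1/2$, let $(Y,\zeta)=(0,-\varepsilon)$ with probability $1-\varepsilon$, and let $(Y,\zeta)=(\pm1,1-\varepsilon)$ with probability $\varepsilon/2$ each.

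**Correcting the outcome is insufficient.** Let $Z=(0,\,2\varepsilon+Y,\,2\varepsilon-Y)$. With $\theta=(0,1,1)$, both harmful losses are at least $\varepsilon$ on every observation, so the risk is zero. If we instead replace $Y$ by $Y+b\zeta$, one rare atom has $|Y+b\zeta|\ge1$, and the risk is positive at every horizon. Variance minimization makes no correction, since $\operatorname{Cov}(Y,\zeta)=0$.

**Efficiency requires design information.** Let $Z=(0,Y)$, and form two tasks by moving all the rare mass to $Y=1$ or to $Y=-1$. Their optima differ. For each task alone, the harmful candidate has $I_r=\infty$, because centering determines the law on the two-point support. Both tasks produce the sample consisting only of the common atom with probability $(1-\varepsilon)^m$. Every selector therefore errs on one of them with probability at least $(1-\varepsilon)^m/2$.

**Symmetry cannot be dropped from Theorem 3.** Take the single noise law $\xi=(0,Y)$ with control $\zeta$. Formula (10) gives $d_\alpha\le\varepsilon$. For any correction, one rare atom has corrected comparison noise of magnitude at least one. On one of the tasks $\mu_2-\mu_1=\pm1/2$, ERM therefore errs with probability at least $(\varepsilon/2)^m$. Taking $\alpha>\log(2/\varepsilon)$ and $\varepsilon\to0$ rules out every factor that depends only on $M$.

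## 7 CONCLUSION

For a given task, restricting attention to ERM with a population-preserving loss sacrifices no selection exponent of an attainable candidate. The optimal loss follows from separate convex programs and a linear equation, and this structure persists for smooth, strongly convex, nondegenerate problems. When tasks share a convex, sign-symmetric noise family, using one loss for all means costs a factor of order $\log M$ in the required gaps in the worst case.

The results assume known design laws and free coefficients for each candidate. Their optimality statements concern exponents, so they are compatible with the one-observation obstruction of Anonymous (2026). They do not give an efficient minimizer of finite-horizon meta-risk over an arbitrary affine family, and that question is not settled here.

## A PROOFS FOR FINITE BANKS

### A.1 The form of a population-preserving loss

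Suppose $S'$ has the same expected differences as $Z$ under every finitely supported law in $\mathcal P$. Put $g=S_i'-S_1'-Z_i+Z_1$. Under the interior condition of Section 2, every finite set of observations lies in the support of a finitely supported $Q\in\mathcal P$. To obtain $Q$, give the set small positive mass and use the remaining mass to offset its control mean.

If a signed measure $\sigma$ on that set annihilates $1$ and $\zeta$, then $Q+t\sigma\in\mathcal P$ for small $t$. Hence $\sigma$ annihilates $g$. By linear algebra, $g$ is a linear combination of $1$ and the coordinates of $\zeta$. The constant vanishes because $\mathbb E_Qg=0$. This gives (1), up to the common term $S_1'-Z_1$.

### A.2 Two classical facts

**Lemma 3 (Entropy duality).** *Let $X$ be bounded under $P_1,\dots,P_N$, let $\mathcal Q$ be their convex hull, and put $U=\mathbb R_+^k\times\mathbb R^l$ and $U^\circ=\mathbb R_-^k\times\{0\}$. Then*

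$$\inf\{D_{\rm KL}(Q\|P):P\in\mathcal Q,\ \mathbb E_QX\in U^\circ\}=-\log\inf_{u\in U}\max_b\mathbb E_{P_b}e^{-u^\top X}.$$

*The left infimum is attained when it is finite.*

*Proof.* Denote the right side by $J$. For feasible $(Q,P)$ and $u\in U$, Gibbs' inequality gives

$$D_{\rm KL}(Q\|P)\ge-u^\top\mathbb E_QX-\log\mathbb E_Pe^{-u^\top X}\ge-\log\max_b\mathbb E_{P_b}e^{-u^\top X}.$$

The left side is therefore at least $J$.

Suppose $J<\infty$. The moment is convex in $u$ and linear in the mixture weights, which range over a compact simplex. The minimax theorem (Sion, 1958) gives $P\in\mathcal Q$ with $\inf_U\mathbb E_Pe^{-u^\top X}=e^{-J}$. For $\varepsilon>0$, let $u_\varepsilon$ minimize $\log\mathbb E_Pe^{-u^\top X}+\varepsilon|u|^2/2$ on $U$. Let $Q_\varepsilon$ have $P$-density proportional to $e^{-u_\varepsilon^\top X}$. The optimality conditions are

$$\mathbb E_{Q_\varepsilon}X-\varepsilon u_\varepsilon\in U^\circ,\qquad u_\varepsilon^\top\mathbb E_{Q_\varepsilon}X=\varepsilon|u_\varepsilon|^2.$$

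Consequently $0\le D_{\rm KL}(Q_\varepsilon\|P)\le J-\varepsilon|u_\varepsilon|^2$, and $|\varepsilon u_\varepsilon|\le\sqrt{\varepsilon J}\to0$. The entropy bound makes the densities uniformly integrable, so a subsequence converges weakly in $L^1(P)$. Its limit is feasible and has relative entropy at most $J$, by lower semicontinuity. □

**Lemma 4 (Change of measure).** *Let $E_m$ depend on $m$ observations and on independent randomization. If $Q(E_m)\to1$, then $\liminf_m m^{-1}\log P(E_m)\ge-D_{\rm KL}(Q\|P)$.*

*Proof.* Data processing gives $mD_{\rm KL}(Q\|P)\ge Q(E_m)\log(1/P(E_m))-\log2$. □

### A.3 Joint realization and simultaneous efficiency

*Proof of Lemma 1.* The system is square and separates over the $q$ coordinates. It suffices to show that $x\in\mathbb R^M$ is zero if it vanishes on $T$ and satisfies $\sum_i\lambda_{ri}(x_r-x_i)=0$ for all $r\notin T$.

Otherwise, after a change of sign, $\max_ix_i>0$. Let $W$ be the set of maximizers, which is disjoint from $T$. For $r\in W$, every term of the sum is nonnegative, so $\lambda_{ri}=0$ for $i\notin W$. Choose $r\in W$ with the least value of $\mathbb E_PZ_r$. Since the controls are centered,

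$$\mathbb E_P[u_r^\top X_r]=\sum_{i\in W}\lambda_{ri}(\mathbb E_PZ_r-\mathbb E_PZ_i)\le0.$$

This contradicts the hypothesis. Combining (1) and (6) gives (7). □

*Proof of Theorem 1.* We first show that the infimum in (3) is attained when $r$ is attainable. Let $(Q^\circ,P^\circ)$ witness attainability, and put $P_{\rm av}=N^{-1}\sum_bP_b$, so that $Q^\circ\ll P_{\rm av}$. Without changing the infimum, restrict $\beta$ to the orthogonal complement of $\{\beta:\beta^\top\zeta=0\ P_{\rm av}\text{-a.s.}\}$.

Suppose that $u=(\lambda,\beta)$ lies in the restricted cone and $u^\top X_r\ge0$ almost surely under $P_{\rm av}$. Taking expectations under $Q^\circ$ gives $\sum_i\lambda_i\mathbb E_{Q^\circ}(Z_r-Z_i)\ge0$. Every expectation in this sum is negative, so $\lambda=0$. Then $\beta^\top\zeta$ is nonnegative with mean zero, so $\beta=0$. Hence $\Psi_r$ tends to infinity along every ray of the restricted cone. Being continuous and convex, it has compact sublevel sets there and attains its minimum.

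For each $r\notin T$, we can therefore choose $u_r\in U$ with $\Psi_r(u_r)\le e^{-\alpha_r}$. Jensen's inequality gives $\mathbb E_{P_1}[u_r^\top X_r]\ge\alpha_r>0$, so Lemma 1 applies. Under any $P\in\mathcal Q$,

$$W_k=\exp\Big(k\alpha_r-\sum_{j\le k}u_r^\top X_r(O_j)\Big)$$

is a nonnegative supermartingale with $W_0=1$. If $r$ is an empirical minimizer at sample size $k\ge m$, then (7) gives $W_k\ge e^{m\alpha_r}$. The maximal inequality for nonnegative supermartingales proves (4).

For (5), take any pair $(Q,P)$ feasible in (2). For $0<t<1$, set $Q_t=(1-t)Q+tQ^\circ$ and $P_t=(1-t)P+tP^\circ$. Candidate $r$ is uniquely optimal under $Q_t\in\mathcal P$, so a consistent selector returns it with probability tending to one. Lemma 4 and joint convexity of relative entropy bound the left side of (5) below by

$$-(1-t)D_{\rm KL}(Q\|P)-tD_{\rm KL}(Q^\circ\|P^\circ).$$

Let $t\downarrow0$ and optimize over $(Q,P)$. □

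## B PROOF FOR CONTINUOUS DECISIONS

Translate decisions so that $h(P)=0$. Put

$$L(h)=\mathbb E_PZ(h,O),\qquad g_h(u)=\mathbb E_Pe^{-u^\top X_h},\qquad I_a=\min\{I,a\}.$$

The conditions $Q\in\mathcal P$ and $h(Q)=h$ together say that $\mathbb E_QX_h=0$. Lemma 3 therefore gives $e^{-I(h)}=\inf_ug_h(u)$. For $h\ne0$ we have $\nabla g_h(0)\ne0$, so $I(h)>0$. The nondegeneracy assumption makes the Hessian of every $g_h$ positive definite.

**Step 1: a field of certificates.** We construct a $C^1$ field $u=(\lambda,\beta)$ with

$$g_h(u(h))\le e^{-I_a(h)}\qquad\text{for all }h.\tag{12}$$

Strong convexity gives $h^\top\nabla Z(h,o)\ge\kappa|h|^2-|h|\sup_{o'}|\nabla Z(0,o')|$. Choose $\rho>0$ so that this bound exceeds $a$ for $|h|\ge\rho$. The field $(h,0)$ then satisfies (12) on $\{|h|>\rho\}$.

Next consider a point $h_0$ with $|h_0|\le\rho$. If $I(h_0)>a$, some constant vector $u$ satisfies $g_h(u)<e^{-a}$ on a neighborhood of $h_0$. This neighborhood excludes zero, because $g_0\ge1$.

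If $I(h_0)\le a$, then $P\{u^\top X_{h_0}<0\}>0$ for every $u\ne0$. Otherwise $g_{h_0}(tu)\to P\{u^\top X_{h_0}=0\}<e^{-a}$ as $t\to\infty$, a contradiction. Thus $g_{h_0}$ is coercive and has a unique minimizer. By the implicit function theorem, the minimizer of $g_h$ exists and is $C^1$ for $h$ near $h_0$. It satisfies (12).

Shrink these neighborhoods to lie in $\{|h|<2\rho\}$, and take finitely many that cover $\{|h|\le\rho\}$. Combine their fields and the exterior field by a smooth partition of unity. Convexity of $g_h$ preserves (12). The resulting field equals $(h,0)$ for $|h|\ge2\rho$ and equals the minimizer of $g_h$ near zero. In particular, $u(0)=0$.

**Step 2: the flow.** By Jensen's inequality and (12),

$$\lambda(h)^\top\nabla L(h)=\mathbb E_P[u(h)^\top X_h]\ge I_a(h)>0\qquad(h\ne0).$$

Thus $L$ decreases along $\dot h=-\lambda(h)$. Its sublevel sets are compact, so the flow $\Phi_t$ exists for all $t\ge0$ and is $C^1$. The rate of decrease has a positive minimum on each compact set that excludes zero. Trajectories from a given ball therefore enter any prescribed neighborhood of zero within a common finite time and remain there.

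Put $H=\nabla^2L(0)$ and $\Sigma=\mathbb E_P[X_0X_0^\top]$. Both are positive definite. Differentiating $\mathbb E_P[X_he^{-u(h)^\top X_h}]=0$ at zero gives

$$Du(0)=\Sigma^{-1}\begin{pmatrix}H\\0\end{pmatrix},\qquad D\lambda(0)=\Gamma H,$$

where $\Gamma$ is the upper left $n\times n$ block of $\Sigma^{-1}$. Since $H\Gamma H$ is positive definite, there is $c_0>0$ with $x^\top H\,D\lambda(h)\,x\ge c_0\,x^\top Hx$ for all $x$ and all $h$ near zero.

The variational equation is $\frac d{dt}D\Phi_t=-D\lambda(\Phi_t)D\Phi_t$. It contracts the norm $(x^\top Hx)^{1/2}$ at rate $c_0$ once the trajectory is near zero. Before that time, Grönwall's inequality gives a uniform bound. Hence $\|D\Phi_t(h)\|=O(e^{-c_0t})$ uniformly on balls. Since $\Phi_t(0)=0$, the same bound holds for $|\Phi_t(h)|$.

**Step 3: the loss.** The map $\beta$ is $C^1$ and vanishes at zero. By Step 2, the integral in (9) and its derivative converge locally uniformly, so $\theta$ is $C^1$. Differentiating $\theta(\Phi_s(h))=\int_s^\infty\beta(\Phi_t(h))\,dt$ at $s=0$ gives $D\theta(h)\lambda(h)=\beta(h)$. For $|h|\ge2\rho$ this reads $D\theta(h)h=0$. Thus $\theta$ is constant along exterior rays and is bounded. On every observation,

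$$\lambda(h)^\top\nabla S(h,o)=u(h)^\top X_h(o)=:\varphi_h(o).\tag{13}$$

The empirical loss is continuous and coercive, so it has a minimizer. Since $\varphi_h>0$ for $|h|\ge2\rho$, all its stationary points lie in $\{|h|<2\rho\}$, whatever the sample. Under $Q\in\mathcal P$, strong convexity of $\overline Z$ gives, for any stationary point $\widehat h$ of $\overline S$,

$$\kappa|\widehat h-h(Q)|\le\sup_{|h|\le2\rho}\|D\theta(h)\|\,|\overline\zeta|+|\nabla\overline Z(h(Q))|.$$

The right side tends to zero by the law of large numbers. This proves (i).

**Step 4: probabilities.** On $\{|h|\le2\rho\}$, the map $h\mapsto\varphi_h(o)$ has a Lipschitz constant $\ell$ independent of $o$. Take a maximal $1/m$-separated subset of $A\cap\{|h|<2\rho\}$. It has at most $(1+4\rho m)^n$ points. By (13), a stationary point in $A$ forces $\sum_{j\le m}\varphi_{h'}(O_j)\le\ell$ at one of these points $h'$. By (12) and Markov's inequality, each such event has probability at most $e^{\ell-mI_a(h')}$. A union bound proves (8) with $C=e^\ell(1+4\rho)^n$.

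For the converse, let $A$ be open and let $Q\in\mathcal P$ satisfy $h(Q)\in A$. Consistency gives $Q\{\widehat h_m\in A\}\to1$. Apply Lemma 4 and optimize over $Q$. □

## C PROOFS FOR SHARED LOSSES

### C.1 Pairwise comparisons

The set $K_\alpha$ is bounded, symmetric, and convex, the last by joint convexity of relative entropy. Thus $\|f\|=\sup_{K_\alpha}f$ is a seminorm on linear functions of $(\xi,\zeta)$. We need two facts:

$$d_\alpha(i,j)=\min_\beta\|\xi_i-\xi_j+\beta^\top\zeta\|,\tag{14}$$

$$P\{\overline f>\|f\|\}\le e^{-m\alpha}\qquad(P\in\mathcal N).\tag{15}$$

For (14), the inequality "$\le$" follows by restricting to $\zeta=0$. For the reverse, the gauge of $K_\alpha$ is a norm on its linear span. On the subspace of this span where $\zeta=0$, the functional $\xi_i-\xi_j$ has norm $d_\alpha(i,j)$. The Hahn–Banach theorem extends it to the span with the same norm. The extension differs from $\xi_i-\xi_j$ by a functional that vanishes where $\zeta=0$, and hence by some $\beta^\top\zeta$.

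For (15), we use the argument of Csiszár (1984). Suppose the event $E=\{\overline f>\|f\|\}$ has positive probability. Let $Q$ be the common conditional law of each observation given $E$. Then $\mathbb E_Qf>\|f\|$, so $D_{\rm KL}(Q\|P)>\alpha$. Superadditivity of relative entropy against a product law gives

$$\log\frac1{P^m(E)}=D_{\rm KL}\big(P^m(\cdot\mid E)\,\|\,P^m\big)\ge mD_{\rm KL}(Q\|P)>m\alpha.$$

*Proof of Proposition 1.* For (i), definition (10) gives $P\in\mathcal N$ and $Q$ with $D_{\rm KL}(Q\|P)\le\alpha$, $\mathbb E_Q\zeta=0$, and $\mathbb E_Q(\xi_i-\xi_j)>B_j$. Mixing a small amount of $P$ into $Q$ keeps the last two conditions and makes the relative entropy strictly smaller than $\alpha$. The shifted law $Q_\mu$ lies in $\mathcal P$, and $i$ is not optimal under it. Apply Lemma 4 to $\{\widehat i_m\ne i\}$.

For (ii), choose minimizers $\beta_{kj}=-\beta_{jk}$ in (14), with $\beta_{kk}=0$. Put $\widehat D_{kj}=\overline Z_k-\overline Z_j+\beta_{kj}^\top\overline\zeta$, and select a candidate $k$ that minimizes $\max_j\widehat D_{kj}$. Under any law in $\mathcal P$, this score converges to the regret of $k$, so the selector is consistent. By (15), with probability at least $1-(M-1)e^{-m\alpha}$,

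$$\widehat D_{ij}\le-B_j+d_\alpha(i,j)<0\qquad\text{for all }j\ne i.$$

On this event, $i$ has score zero and every other candidate has a positive score. □

### C.2 Lifting the pairwise corrections

We use the random partition of Calinescu et al. (2005) and Fakcharoenphol et al. (2004), ordered by exponential clocks as in Buchbinder et al. (2013). Up to constants, the stretch bound also follows from Theorem 4 of Elkin et al. (2015). We include a direct proof.

*Proof of Lemma 2.* Choose $g_{ij}\in\xi_i-\xi_j+V$ with $\|g_{ij}\|=d(i,j)$ and $g_{ii}=0$. Order the indices by independent exponential clocks with rates $\pi_i$. The first index of a set $A$ then lies in $A'\subseteq A$ with probability $\pi(A')/\pi(A)$. Let $\omega$ be the first index overall, and let $c_R(i)$ be the first index in $\mathbb B(i,R)=\{j:d(i,j)\le R\}$.

Independently draw $\upsilon$ uniformly from $[0,1]$, and put $R_k=e^{k+\upsilon}$ for $k\in\mathbb Z$. Define

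$$F_i=\xi_\omega+g_{i,c_0(i)}+\sum_{k\in\mathbb Z}g_{c_{R_k}(i),\,c_{R_{k+1}}(i)}.$$

The center $c_R(i)$ equals $c_0(i)$ for small $R$, equals $\omega$ for large $R$, and changes at most $M-1$ times. Thus $F_i$ takes finitely many values. The sum telescopes modulo $V$, so $F_i\in\xi_i+V$. Set $f_i=\mathbb EF_i$.

Fix $i,j$ and put $\delta=d(i,j)$. The terms $g_{i,c_0(i)}$ and $g_{j,c_0(j)}$ have seminorm zero. If $\delta=0$, the balls around $i$ and $j$ coincide, and $\|F_i-F_j\|=0$. If $\delta>0$, let $k^*$ be the largest $k$ with $c_{R_k}(i)\ne c_{R_k}(j)$. Terms with $k>k^*$ cancel, and the $k$th term of either sum has seminorm at most $R_k+R_{k+1}$. Hence

$$\|F_i-F_j\|\le2(1+e)\sum_{k\le k^*}R_k=\frac{2e(1+e)}{e-1}R_{k^*}\le12R_{k^*}.$$

Moreover,

$$R_{k^*}\le\delta+\sum_kR_k\mathbf 1\{R_k>\delta,\ c_{R_k}(i)\ne c_{R_k}(j)\}.$$

Averaging over the clocks and over $\upsilon$ gives

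$$\mathbb ER_{k^*}\le\delta+\int_\delta^\infty\Pr\{c_R(i)\ne c_R(j)\}\,dR.$$

For $R>\delta$, both radius-$R$ balls contain $\mathbb B(i,R-\delta)$ and lie in $\mathbb B(i,R+\delta)$. Their centers agree if the first index of the outer ball lies in the inner ball. With $\psi(R)=-\log\pi(\mathbb B(i,R))$, the integrand is therefore at most

$$1-e^{\psi(R+\delta)-\psi(R-\delta)}\le\psi(R-\delta)-\psi(R+\delta).$$

The function $\psi$ is at most $\log(1/\pi_i)$ and is eventually zero. The integral is thus at most $\int_0^{2\delta}\psi\le2\delta\log(1/\pi_i)$. Convexity of the seminorm gives $\|f_i-f_j\|\le\mathbb E\|F_i-F_j\|\le\Lambda_i\delta$. □

*Proof of Theorem 3.* Apply Lemma 2 with the seminorm of Appendix C.1 and with $V$ the span of the controls. By (14), it gives $f_i=\xi_i+\theta_i^\top\zeta$ with $\|f_i-f_j\|\le\Lambda_id_\alpha(i,j)$. The corrected loss is $S_i=\mu_i+f_i$. If $\overline S_j\le\overline S_i$, then $\mu_j-\mu_i\le\overline f_i-\overline f_j$. Apply (15) and a union bound over $j\ne i$. □

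### C.3 The expander construction

*Proof of Theorem 4.* There is $\gamma>0$ such that, for infinitely many $M\ge12$, some 3-regular graph $G$ on $M$ vertices has at least $\gamma\min\{|A|,M-|A|\}$ edges leaving every vertex set $A$ (Hoory et al., 2006). Let $d_G$ be its path metric, and orient its edge set $E$.

Represent a path by its signed edge vector in $\mathbb R^E$. Let $t_i$ represent a fixed path from a root to $i$, and let $z_1,\dots,z_q$ be a basis of the cycle space. Let $\mathcal N$ consist of the laws of

$$\xi_i=t_i^\top\eta,\qquad\zeta_k=z_k^\top\eta,$$

where $\eta$ has any mean-zero law on $[-1,1]^E$. This is a noise family.

If $p$ represents a shortest path from $i$ to $j$, then $p-(t_j-t_i)$ lies in the cycle space. Hence $p^\top\eta=\xi_j-\xi_i+\beta^\top\zeta$ for some $\beta$. This variable is centered and bounded in absolute value by $d_G(i,j)$. Pinsker's inequality bounds its seminorm by $\sqrt{2\alpha}\,d_G(i,j)$. With (14), this proves (i).

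Given a correction, put $F_i=t_i+\sum_k\theta_{ik}z_k$, so that $S_i=\mu_i+F_i^\top\eta$. The vector of edge increments of $d_G(i,\cdot)$ has entries in $[-1,1]$ and is orthogonal to every cycle. Its inner product with $F_j-F_i$ is $d_G(i,j)$. Therefore $\|F_j-F_i\|_1\ge d_G(i,j)$.

For any real vector $x$, applying expansion to the sets $\{i:x_i>s\}$ and integrating over $s$ gives

$$\sum_{\{i,j\}\in E}|x_i-x_j|\ge\frac\gamma M\sum_{i<j}|x_i-x_j|.$$

A ball of integer radius $k$ has at most $3\cdot2^k$ vertices. At least half the vertices are thus at distance at least $\log_2(M/6)$ from any given vertex. Applying the last display to each coordinate of $(F_i)$ and summing yields

$$\sum_{\{i,j\}\in E}\|F_i-F_j\|_1\ge\frac\gamma M\cdot\frac{M^2}4\log_2(M/6).$$

There are $3M/2$ edges. Some edge $\{i,j\}$ therefore has

$$\ell:=\|F_j-F_i\|_1\ge\frac\gamma6\log_2(M/6)\ge c\log M,$$

where $c>0$ is universal.

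Let $\eta=\sigma\operatorname{sign}(F_j-F_i)$, where $\sigma$ is one equiprobable sign shared by all coordinates. On the task with $\mu=\Delta\,d_G(i,\cdot)$,

$$\overline S_j-\overline S_i=\Delta+\ell\,\overline\sigma.$$

ERM errs whenever $\overline\sigma<-\Delta/\ell$, and $\Delta/\ell<1$. For any $s\in(\Delta/\ell,1)$, the sign law with mean $-s$ makes this event have probability tending to one. Its relative entropy from the equiprobable law is at most the corresponding chi-square divergence, which is $s^2$. Apply Lemma 4 and let $s\downarrow\Delta/\ell$. The error exponent is at most $(\Delta/\ell)^2$, which proves (ii). □
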